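# Optimality and Rigidity of the Hexagonal Dislocation Network in a Peierls–Nabarro Twist Boundary at Every Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dislocation structure of a (111) twist boundary in an fcc crystal, with no assumption on the shape or arrangement of the dislocations. The constraint is Frank's formula. The energy is the Peierls–Nabarro energy with isotropic linear elasticity, Poisson ratio $0\le\nu<1/2$, and a piecewise quadratic misfit potential.

For every twist angle and core width, we prove that the regular hexagonal network of screw dislocations is the unique minimizer, up to translation, among periodic structures of arbitrary period. All Burgers vectors of the crystal are allowed. We also prove a Liouville theorem that needs no periodicity. If a structure has in-plane Burgers vectors, deviates boundedly from Frank's formula, and cannot be improved in any bounded region, then it is the hexagonal network.

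Both results come from one inequality. Among periodic fields with values in the triangular lattice, rounding to the nearest lattice point minimizes a whole class of nonlocal energies with complete Bernstein symbols. The accompanying stability estimate is independent of the period.

## 1 Introduction

A low angle grain boundary is a network of dislocations. Frank's formula fixes the net Burgers content of the network, and the remaining freedom is expected to be resolved by energy minimization [1]. Zhang, Gu and Xiang [2] formulated this as a constrained minimization problem for the mean densities and directions of the dislocations. Wu, Zhang and Xiang [3] developed an ADMM algorithm for that problem. They also derived uniqueness of its solution from quasi-convexity conditions, which they checked numerically. Their main example is the (111) twist boundary in aluminum, with six Burgers vectors.

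Mean densities do not determine a network. In a hexagonal network, one cell can be enlarged at the expense of its neighbors without changing the total length of any dislocation family. Uniqueness of the structure itself therefore depends on the long-range elastic interactions.

Peierls–Nabarro models retain these interactions. We use the model of Koslowski, Cuitiño and Ortiz [4], in which Koslowski and Ortiz [5] computed hexagonal networks on twist boundaries. See [6] for computations with stacking faults. The closest rigorous work is of two kinds.

- **Asymptotic results.** Conti, Garroni and Müller [7,8] derived line tension and continuum limits of this class of models. Logarithmic energy laws for interfaces were established in [9,10,11]. These results do not distinguish regular from irregular hexagonal networks.
- **Exact periodicity.** This has been proved for one-dimensional interface profiles; see [12,13] and the references in [13].

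In this paper, we determine the two-dimensional ground state exactly, for the (111) twist boundary with isotropic elasticity, $0\le\nu<1/2$, and piecewise quadratic misfit energy. No parameter needs to be small. We prove three statements.

1. Among periodic structures of any period, with arbitrary fcc Burgers vectors, only the regular hexagonal network is optimal.
2. Among structures with in-plane Burgers vectors and bounded deviation from Frank's formula, periodic or not, only this network is minimal under all compactly supported changes. This excludes even isolated defects, which the energy per unit area does not detect.
3. The same network is optimal, among periodic in-plane structures, for every energy whose symbol is a positive mixture of the functions $|k|^2/(|k|^2+m^2)$ and which is finite on the network.

The proof writes the nonlocal energy as a mixture of local ones. Each edge of the network lies on a mirror line, so the local problems share one candidate minimizer. For each local problem, we express the excess energy as a sum of squares.

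Section 2 formulates the problem. Section 3 states the main results and proves optimality and stability. Section 4 proves uniqueness without periodicity. Section 5 compares the minimum energy with the model of [2,3], and Section 6 concludes.

## 2 Constrained minimization problem

The boundary is the plane $x_3=0$, the rotation axis is $e_3$, and the twist angle is $\theta>0$. The six Burgers vectors $b^{(j)}$ have length $b$. In [2,3], the dislocations are described by affine potentials $\eta_j$ subject to Frank's formula
$$\sum_j b^{(j)}(\nabla\eta_j\cdot y)=\theta\,y\times e_3\qquad(y\in\mathbb R^2).$$
We instead let the $\eta_j$ be integer-valued functions, whose jump sets are the dislocations, and impose the formula on average.

We measure positions in units of $b/\theta$ and displacements in units of $b$. We also turn all displacements by a right angle about $e_3$. Then $\sum_j\eta_jb^{(j)}$ becomes a field $\xi:\mathbb R^2\to\mathcal B$, where $\mathcal B$ is the fcc lattice with nearest-neighbor distance one. Its layer $\Lambda=\mathcal B\cap\{x_3=0\}$ is a triangular lattice. The deviation from Frank's formula is
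$$v(x)=\xi(x)-x .$$

We call $\xi$ *planar* if it takes values in $\Lambda$. We call it *periodic* if $v\in L^2_{\rm loc}$ is periodic under some lattice of rank two, which is necessarily a sublattice of $\Lambda$. We write $\langle\cdot\rangle$ for the mean over a period and $\hat v_k=\langle v\,e^{-ik\cdot x}\rangle$.

The energy per unit area of a periodic field is $\gamma_{gb}=\frac{\mu b\theta}{4}\,\mathcal E(\xi)$, where
$$\mathcal E(\xi)=\min_u\Big\{\sum_{k\ne0}\hat u_k^*\,\mathbb S(k)\,\hat u_k+\sigma\langle|u-v|^2\rangle\Big\},\qquad \mathbb S(k)=|k|\Big(\Pi_k+\frac{I-\Pi_k}{1-\nu}\Big).\tag{1}$$
Here $u$ is the periodic displacement jump, $\mu$ is the shear modulus, and $\Pi_k$ is the orthogonal projection onto $k$. The parameter is $\sigma=2b/(h\theta)$, where the length $h>0$ sets the core width.

The first term in (1) is the elastic energy of the two half-spaces. Minimizing the second over $\xi$ gives the misfit potential $\sigma\operatorname{dist}(x+u,\mathcal B)^2$. For planar fields this is the model of [4,5]. We penalize the normal component with the same constant, in order to admit all six Burgers vectors.

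Eliminating $u$ gives
$$\mathcal E(\xi)=\sum_{k\neq0}\hat v_k^*\,\mathbb M(k)\,\hat v_k,\qquad \mathbb M=(\sigma^{-1}+\mathbb S^{-1})^{-1}.\tag{2}$$

Next let $\xi$ be planar with $v$ bounded, but not necessarily periodic. Let $\mathcal L$ be the operator on planar vector fields with symbol $\mathbb M$. It acts on bounded functions; see (14) below. We call $\xi$ an *entire minimizer* if
$$2\int\delta\cdot\mathcal Lv+\int\delta\cdot\mathcal L\delta\ \ge 0\tag{3}$$
for every bounded, compactly supported $\delta:\mathbb R^2\to\Lambda$. The left side is the change of energy from $\xi$ to $\xi+\delta$.

Finally, let $N(x)$ be the point of $\Lambda$ nearest to $x$. It is constant on the cells $\lambda+V$, where $V$ is a closed regular hexagon. Let $\Gamma$ be the union of their edges $e$, with unit normals $n_e$. Then
$$\nabla N=\sum_e n_e\otimes n_e\;\mathcal H^1|_e .\tag{4}$$
In the original variables, $N$ is the regular hexagonal network of screw dislocations with side $b/(\sqrt3\,\theta)$.

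## 3 Ground state and optimality analysis

### 3.1 Optimality analysis: Main results

**Theorem 1 (Ground state).** *Let $\sigma>0$ and $0\le\nu<1/2$.*

*(I) Every periodic field $\xi:\mathbb R^2\to\mathcal B$ satisfies $\mathcal E(\xi)\ge\mathcal E(N)$. Equality holds if and only if $\xi=N(\cdot+a)+\lambda$ a.e. for some $a\in\mathbb R^2$ and $\lambda\in\mathcal B$.*

*(II) A planar field $\xi$ with $\xi-x$ bounded is an entire minimizer if and only if $\xi=N(\cdot+a)$ a.e. for some $a\in\mathbb R^2$.*

For the general inequality, let $\rho$ be a positive measure on $(0,\infty)$ and put
$$\psi(s)=\int\frac{s^2}{s^2+m^2}\,\rho(dm),\qquad\text{where}\quad 0<\int\min(1,m^{-1})\,\rho(dm)<\infty.\tag{5}$$
For periodic $\xi$ define
$$\mathcal E_m(\xi)=\sum_k\frac{|k|^2}{|k|^2+m^2}|\hat v_k|^2,\qquad \mathcal E_\psi(\xi)=\sum_k\psi(|k|)|\hat v_k|^2=\int\mathcal E_m(\xi)\,\rho(dm).$$
Let $U(x,r)$ be the disc with center $x$ and radius $r$. The local distance from a planar field to the hexagonal networks is
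$$\omega(x)=\inf_{a\in\mathbb R^2}M_a(x),\qquad M_a(x)=\int_{U(x,1)}|\xi(y)-N(y+a)|\,dy .$$

**Theorem 2 (Simultaneous optimality and stability).** *Let $\psi$ satisfy (5). Then $\mathcal E_\psi(N)<\infty$, and there is $c_\psi>0$ such that every planar periodic field, of any period, satisfies*
$$\mathcal E_\psi(\xi)\ \ge\ \mathcal E_\psi(N)+c_\psi\langle\omega^2\rangle .$$
*The minimizers are exactly the fields $N(\cdot+a)$.*

The symbol relevant to Theorem 1 is
$$\psi_\sigma(s)=\frac{\sigma s}{\sigma+s}=\frac2\pi\int_0^\infty\frac{s^2}{s^2+m^2}\,\frac{dm}{1+m^2/\sigma^2}.\tag{6}$$

### 3.2 Optimality analysis: Proofs

Let $G_m$ be the kernel of $m^2(m^2-\Delta)^{-1}$ on $\mathbb R^2$. It is a strictly positive radial probability density. Define $\phi_m=G_m*N$ and $H=\nabla\phi_m$, so that
$$\Delta\phi_m=m^2(\phi_m-N).\tag{7}$$

**Lemma 1 (The smoothed network).**

*(i) The function $\phi_m-x$ is $\Lambda$-periodic and lies in $W^{2,q}_{\rm loc}$ for all $q<\infty$. The matrix $H$ is symmetric, positive definite and continuous in $(m,x)$. Moreover $\|H-I\|_\infty\le Cm^2$.*

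*(ii) The map $\phi_m$ is a bi-Lipschitz $C^1$ diffeomorphism. It commutes with every isometry preserving $\Lambda$ and maps every cell onto itself.*

*(iii) $\mathcal E_m(N)$ is bounded in $m$, and $\mathcal E_m(N)=m^{-1}+O(m^{-2})$ as $m\to\infty$.*

*Proof.* Put $v_0=N-x$. Then $\phi_m-x=G_m*v_0$, and the right side of (7) is bounded by $2m^2\|v_0\|_\infty$. Elliptic estimates on $\mathbb R^2/\Lambda$ give the regularity, the continuity and the bound on $H-I$. By (4) and the positivity of $G_m$, the matrix $H=G_m*\nabla N$ is symmetric and uniformly positive definite. This proves (i), and shows that $\phi_m$ is a bi-Lipschitz diffeomorphism.

Since $G_m$ is radial, $\phi_m$ has the symmetries of $N$. Reflection in the line through an edge $e$ preserves $\Lambda$, so $\phi_m$ preserves that line. Because $n_e\cdot Hn_e>0$, it also preserves the two half-planes bounded by the line. Each cell is an intersection of such half-planes, which gives (ii).

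For (iii), Parseval's identity gives
$$\mathcal E_m(N)=\tfrac12\int G_m(z)S(z)\,dz,\qquad S(z)=\langle|v_0(\cdot+z)-v_0|^2\rangle,$$
and $S$ is bounded. Each of the three edge families has length $2/3$ per unit area. Counting the segments $[x,x+z]$ that cross an edge gives
$$S(z)=\tfrac23\sum_{i=1}^3|z\cdot n_i|+O(|z|^2).$$
Finally, $\int G_m|z\cdot n_i|\,dz=1/m$ and $\int G_m|z|^2dz=4/m^2$. ∎

We now identify $\mathbb R^2$ with $\mathbb C$ and write $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. Set
$$\kappa=\frac m2,\qquad f=\kappa(\phi_m-N),\qquad B=\partial\phi_m=\frac{H_{11}+H_{22}}2,\qquad A=\bar\partial\phi_m=\frac{H_{11}-H_{22}}2+iH_{12}.$$
Thus $B$ is real and positive, and $J:=\det H=B^2-|A|^2>0$. By Lemma 1(ii), $|f|=\kappa\operatorname{dist}(\phi_m,\Lambda)$, so $|f|$ is Lipschitz across $\Gamma$. Inside each cell these functions are real analytic, and (7) gives
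$$\bar\partial B=\partial A=\kappa f,\qquad \partial f=\kappa B,\qquad\bar\partial f=\kappa A.\tag{8}$$

**Proposition 1 (Pointwise bounds).** *For every $m>0$,*
$$|A|^2\le|f|^2\le B^2-B(0)^2 .$$

*Proof.* It suffices to work on $V$, where $f=\kappa\phi_m$ vanishes only at $0$.

*Upper bound.* Let $P=B^2-|f|^2$. By (8),
$$\nabla P=2\bar\partial P=2\kappa(Bf-A\bar f).$$
For $y\in V$, follow the curve $x(t)=\phi_m^{-1}(ty)$, $0\le t\le1$. Along it $f=\kappa ty$ and $\dot x=H^{-1}y=(By-A\bar y)/J$. Hence
$$\frac d{dt}P(x(t))=2\kappa^2tJ|\dot x|^2\ge0 .$$
These curves cover $V$, so $P\ge P(0)=B(0)^2$.

*Lower bound.* We use continuity in $m$. By the sixfold symmetry, $A$ is even and $A(0)=0$. Since $\Delta A=m^2A$ inside $V$, interior estimates give
$$|A(x)|\le C\|A\|_\infty|x|^2\quad\text{on }V,$$
with $C$ uniform for bounded $m$. Also $|f(x)|\ge\kappa\lambda_{\min}|x|$, where $\lambda_{\min}$ is the least eigenvalue of $H$ over $V$.

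Thus $|A|/|f|$, extended by zero at $x=0$, is continuous on $(0,\infty)\times V$. By Lemma 1(i), its maximum over $V$ is $O(m)$ as $m\to0$. If the lower bound fails for some $m$, this maximum equals $1$ for some other $m$. For that value,
$$Q:=|f|^2-|A|^2\ge0\ \text{ on }V,\qquad Q(x_*)=0\ \text{ for some }x_*\ne0 .$$
We exclude each possible position of $x_*$.

*(a) A vertex.* Threefold symmetry about the vertex makes $H$ a multiple of $I$ there. So $A=0$ and $Q>0$.

*(b) A point of an open edge.* Choose coordinates so that the edge lies on $x_1=\frac12$. Near $x_*$, the function $N$ depends only on $x_1$. Subtracting a one-dimensional solution of (7) shows that $\phi_m$ is smooth up to the edge from inside $V$.

On the edge, the first component of $\phi_m$ equals $\frac12$. Hence there
$$H_{12}=0,\qquad \partial_1H_{22}=\partial_2H_{12}=0,\qquad\partial_1H_{11}=m^2/2=2\kappa^2,$$
where the last identity uses (7). It follows that
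$$\partial_1Q=\kappa^2H_{11}-\kappa^2(H_{11}-H_{22})=\kappa^2H_{22}>0 .$$
Then $Q<0$ at nearby points inside $V$, a contradiction.

*(c) An interior point.* By (8),
$$\bar\partial Q=\kappa Bf-\bar A\,\bar\partial A,\qquad\partial\bar\partial Q=\kappa^2(B^2+Q)-|\bar\partial A|^2 .$$
Multiply the second identity by $|A|^2$ and use the first. This gives
$$|A|^2\,\partial\bar\partial Q-2\kappa B\operatorname{Re}(\bar f\,\bar\partial Q)=-\kappa^2JQ-|\bar\partial Q|^2\le0 .$$
At $x_*$ we have $|A|=|f|>0$. The strong minimum principle therefore gives $Q=0$ near $x_*$. By analyticity $Q=0$ on $V$, which contradicts (a). ∎

Put $c=B(0)^2/2$ and
$$g=|f|^2+c,\qquad\alpha=\frac{g-|A|^2}{J},\qquad\beta=\frac{B^2-g}{J}.$$
These functions are continuous and $\Lambda$-periodic. Proposition 1 and direct calculation give
$$\alpha,\beta\ge c/J>0,\qquad\alpha+\beta=1,\qquad\alpha B^2+\beta|A|^2=g.\tag{9}$$

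**Proposition 2 (Energy identity).** *Let $\phi:\mathbb R^2\to\mathbb R^2$ be such that $\phi-x\in H^1_{\rm loc}$ is periodic under a rank two sublattice of $\Lambda$. Put $X=\phi_m^{-1}\circ\phi$ and*
$$\mathcal I_m(\phi)=\big\langle|\nabla\phi|^2+m^2\operatorname{dist}(\phi,\Lambda)^2\big\rangle .$$
*Then*
$$\mathcal I_m(\phi)-\mathcal I_m(\phi_m)=4\Big\langle\alpha(X)\,|\partial\phi-B(X)|^2+\beta(X)\,|\bar\partial\phi-A(X)|^2\Big\rangle .\tag{10}$$

*Proof.* The functions $g$ and $AB$ lie in $W^{1,q}_{\rm loc}$. By (8),
$$\bar\partial g=\kappa(A\bar f+Bf)=\partial(AB)\quad\text{a.e.}$$
So there is a $C^1$ map $F$ with $\partial F=g$ and $\bar\partial F=AB$. It is the sum of a real-linear map and a $\Lambda$-periodic map.

In what follows, all coefficients are evaluated at $X$. The chain rule gives
$$\partial\phi=B\,\partial X+A\,\overline{\bar\partial X},\qquad\bar\partial\phi=B\,\bar\partial X+A\,\overline{\partial X}.$$
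Using (9), we obtain
$$\operatorname{Re}\big(\alpha B\,\partial\phi+\beta\bar A\,\bar\partial\phi\big)=\operatorname{Re}\big(g\,\partial X+AB\,\overline{\bar\partial X}\big)=\operatorname{Re}\partial(F\circ X).$$
We also have
$$|\nabla\phi|^2=2|\partial\phi|^2+2|\bar\partial\phi|^2,\qquad|\partial\phi|^2-|\bar\partial\phi|^2=J\det\nabla X,\qquad m^2\operatorname{dist}(\phi,\Lambda)^2=4(g-c).$$
Expanding the squares now yields
$$\begin{aligned}4\alpha|\partial\phi-B|^2+4\beta|\bar\partial\phi-A|^2={}&|\nabla\phi|^2+m^2\operatorname{dist}(\phi,\Lambda)^2\\&+4c-8\operatorname{Re}\partial(F\circ X)+2(\alpha-\beta)J\det\nabla X .\end{aligned}$$

The mean of the second line does not depend on $\phi$, for two reasons. First, $F\circ X-F$ is periodic, so $\langle\partial(F\circ X)\rangle=\langle\partial F\rangle$. Second, every continuous $\Lambda$-periodic function $\vartheta$ satisfies
$$\langle\vartheta(X)\det\nabla X\rangle=\langle\vartheta\rangle .$$
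For smooth $X$ this holds because $X$ induces a torus map of degree one. The general case follows by approximation in $H^1$.

Taking $\phi=\phi_m$ identifies the mean of the second line as $-\mathcal I_m(\phi_m)$. ∎

*Proof of Theorem 2.* Lemma 1(iii) and (5) give $\mathcal E_\psi(N)<\infty$. Minimizing each Fourier mode gives
$$m^2\mathcal E_m(\xi)=\min_\phi\big\langle|\nabla\phi|^2+m^2|\phi-\xi|^2\big\rangle-2,$$
where $\phi-x$ has the periods of $v$. The minimizer is $\phi=G_m*\xi$. For this $\phi$, put
$$w=X-x,\qquad\Theta=|\phi-\xi|^2-\operatorname{dist}(\phi,\Lambda)^2\ge0 .$$
Note that $\nabla\phi-H(X)=H(X)\nabla w$. By (9) and (10),
$$\mathcal E_m(\xi)-\mathcal E_m(N)=m^{-2}\big(\mathcal I_m(\phi)-\mathcal I_m(\phi_m)\big)+\langle\Theta\rangle\ \ge\ c_m\big\langle|\nabla w|^2+\Theta\big\rangle,\tag{11}$$
where $c_m>0$ is bounded below on compact subsets of $(0,\infty)$.

Integrating against $\rho$ shows that $\mathcal D:=\mathcal E_\psi(\xi)-\mathcal E_\psi(N)\ge0$. Fix a compact interval in $(0,\infty)$ of positive $\rho$-measure. Since (11) is nonnegative for all $m$, some $m$ in this interval satisfies
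$$\big\langle|\nabla w|^2+\Theta\big\rangle\le C\mathcal D .\tag{12}$$
From now on, constants depend only on $\psi$. If $\mathcal D=0$, then $w$ is a constant $a$ and $\Theta=0$. Hence $\xi=N(\phi_m(\cdot+a))=N(\cdot+a)$ a.e.

It remains to bound $\omega$. Fix $x_0$, let $a$ be the mean of $w$ on $U(x_0,2)$, and put
$$\varepsilon^2=\int_{U(x_0,2)}\big(|\nabla w|^2+\Theta\big),\qquad t(x)=\operatorname{dist}(x+a,\Gamma).$$
Let $Z$ be the subset of $U(x_0,1)$ on which $\xi\ne N(\cdot+a)$. If $\varepsilon=0$ then $|Z|=0$, so assume $\varepsilon>0$. We split $Z$ into two parts.

*The part where $|w-a|<t/2$.* Here $X$ lies in the same cell as $x+a$, at distance at least $t/2$ from its boundary. By Lemma 1(ii), $\phi$ lies in that cell at distance at least $t/C$ from its boundary. Since $\xi$ is a lattice point other than the center of the cell, $\Theta\ge t/C$. Separating the cases $t\le\varepsilon$ and $t>\varepsilon$ bounds the area of this part by $C\varepsilon$.

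*The part where $|w-a|\ge t/2$.* Here $|w-a|\ge\frac12\operatorname{dist}(x,\ell)$ for one of boundedly many lines $\ell$. For each $\ell$, take the square circumscribed about $U(x_0,1)$ with a side parallel to $\ell$, and slice it perpendicularly to $\ell$. On each slice, the inequality holds on a set of length at most
$$4\sup|w-a|\le C\int_{\rm slice}\big(|w-a|+|\nabla w|\big).$$
By Poincaré's inequality, this part also has area at most $C\varepsilon$.

Finally, $|\xi-N(\cdot+a)|\le C+\sqrt\Theta+|w-a|$. Integrating over $Z$ gives $\omega(x_0)\le C\varepsilon$. We square, average over $x_0$, and use (12). ∎

*Proof of Theorem 1, Part I.* Take $\psi=\psi_\sigma$. Since $\nu\ge0$, we have $\mathbb M(k)\succeq\psi(|k|)I$ and $\mathbb M(k)k=\psi(|k|)k$. By (4), the Fourier coefficient of $N-x$ at $k\neq0$ is parallel to $k$. Hence
$$\mathcal E(\xi)\ge\mathcal E_\psi(\xi),\qquad\mathcal E(N)=\mathcal E_\psi(N).\tag{13}$$

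Let $c_1,c_2,c_3$ be the nearest neighbors of $0$ in the next layer of $\mathcal B$. They have height $\sqrt{2/3}$. Their planar parts have squared length $1/3$ and sum to zero.

Write the third component of $\xi$ as $\sqrt{2/3}\,n$, with $n$ integer-valued. The three fields $\xi-nc_i$ are planar and periodic. Expanding the squares gives
$$\mathcal E_\psi(\xi)=\frac13\sum_{i=1}^3\mathcal E_\psi(\xi-nc_i)+\frac13\sum_k\psi(|k|)|\hat n_k|^2 .$$
By Theorem 2, this is at least $\mathcal E_\psi(N)$. Equality forces $n$ to be constant and $\xi-nc_1=N(\cdot+a)$. Conversely, all such fields have the same energy as $N$. ∎

### 3.3 Discussion

**Other energies.** Condition (5) includes $\psi(s)=s^p$ for $0<p<1$, with $\rho$ proportional to $m^{p-1}dm$. So rounding to the nearest lattice point minimizes every Sobolev seminorm of order between $0$ and $1/2$.

For $\psi$ as in (5), the function $\lambda\mapsto\psi(\sqrt\lambda)$ is a complete Bernstein function [14]. Theorem 2 is thus analogous to universal optimality in the sense of Cohn and Kumar [15]. Our class of kernels is smaller than theirs, and does not contain the Gaussians.

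**Origin of the method.** Proposition 2 applies the classical field theory of multiple integrals [16] to the translates of $\phi_m$. The relation $\bar\partial g=\partial(AB)$ is the conservation law for the stress-energy tensor. Proposition 1 is a gradient bound of Modica type [17]. Such bounds can fail for general systems; see Smyrnelis [18], who also uses a potential for the planar stress-energy tensor.

Exact crystallization is known for certain systems of point particles [19,20], and [20] also uses a calibration. In our problem the unknown is a partition of the plane, whose topology is free.

## 4 Uniqueness without periodicity

We prove Part II of Theorem 1 by combining two estimates. Stability bounds $\omega$ by the distance to one fixed network, with a gain of almost $R^{-1/2}$ on the scale $R$. The balance of forces bounds that distance by $\omega$, with only a logarithmic loss.

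### 4.1 Preliminaries

Write $\mathcal L=\sigma-\mathbb K*$, where $\widehat{\mathbb K}=\sigma^2(\sigma+\mathbb S)^{-1}$. The kernel $\mathbb K$ is even and symmetric, and $\int\mathbb K=\sigma I$.

For $|k|\ge1$, $\widehat{\mathbb K}$ is a symbol of order $-1$. For $|k|\le1$ it equals $\sigma-\mathbb M$, and $|\nabla^j\mathbb M|\le C_j|k|^{1-j}$. A dyadic decomposition therefore gives
$$|\mathbb K(z)|+|z||\nabla\mathbb K(z)|\le C|z|^{-1}(1+|z|)^{-2}.\tag{14}$$

For $R\ge1$ we use the norms
$$\|F\|_R=\sup_{x_0}\Big(R^{-2}\int_{U(x_0,R)}|F|^2\Big)^{1/2}.$$
They are translation invariant, so $\|k*F\|_R\le\|k\|_{L^1}\|F\|_R$. Put $v_a=N(\cdot+a)-x$.

**Lemma 2 (Compactly supported changes).** *Let $\delta:\mathbb R^2\to\Lambda$ be bounded with compact support. Let $\omega'$ be the function $\omega$ of the field $N(\cdot+a)+\delta$. Then*
$$2\int\delta\cdot\mathcal Lv_a+\int\delta\cdot\mathcal L\delta\ \ge\ c_{\psi_\sigma}\int\omega'^{\,2}.$$

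*Proof.* Repeat $\delta$ with the period lattice $n\Lambda$, and apply Theorem 2 and (13). Multiply by the area of the period cell and let $n\to\infty$. The interaction between different copies tends to zero by (14). ∎

In particular, $N(\cdot+a)$ is an entire minimizer. For the rest of this section, $\xi$ is a planar entire minimizer with $v$ bounded. Constants may depend on $\sigma$, $\nu$ and $\|v\|_\infty$.

### 4.2 Two estimates

**Proposition 3 (Comparison with one network).** *For $a\in\mathbb R^2$ and $R\ge2$,*
$$\|\omega\|_R^2\le C\,\frac{\log R}{R}\,\|M_a\|_R^2 .$$

*Proof.* Fix $x_0$ and $s\in[2R,3R]$. Let $\delta=v-v_a$, and let $\delta_s$ equal $\delta$ on $U(x_0,s)$ and zero elsewhere. Apply (3) to $-\delta_s$ and substitute $v=v_a+\delta$. This gives
$$2\int\delta_s\cdot\mathcal Lv_a+\int\delta_s\cdot\mathcal L\delta_s\le-2\int\delta_s\cdot\mathcal L(\delta-\delta_s).$$
The field $N(\cdot+a)+\delta_s$ equals $\xi$ on $U(x_0,s)$. So Lemma 2 yields
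$$\int_{U(x_0,R)}\omega^2\le C\int_{U(x_0,s)}\int_{U(x_0,s)^c}|\mathbb K(x-y)|\,|\delta(x)|\,|\delta(y)|\,dy\,dx .$$

Now average over $s$. A given pair $x,y$ is separated for a fraction at most $\min(1,|x-y|/R)$ of the radii. By (14), the averaged kernel is at most a constant times
$$k_R(z)=(1+|z|)^{-2}(R+|z|)^{-1},\qquad\|k_R\|_{L^1}\le C\,\frac{\log R}{R}.$$
This kernel changes by a bounded factor over unit distances, so we may replace $|\delta|$ by $M_a$. Hence
$$\int_{U(x_0,R)}\omega^2\le C\int_{U(x_0,4R)}M_a\,(k_R*M_a)\le CR\log R\;\|M_a\|_R^2 .\qquad∎$$

**Lemma 3 (Balance of forces).** *In the sense of distributions, $\mathcal Lv=\operatorname{div}T[v]$, where*
$$T[v](x)=\int\big(v(x+y)-v(x+y')\big)^{\otimes2}\,\Sigma(dy,dy').$$
*Here $\Sigma$ is a finite measure with values in the linear maps on $2\times2$ matrices. It does not depend on $v$, and $|\Sigma|\{|y|+|y'|>r\}\le C/r$.*

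*Proof.* Take $Y\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ and $\Phi_t=x+tY$. For small $|t|$, the field $\xi\circ\Phi_t^{-1}$ is a competitor in (3). Its deviation $v^t$ satisfies $v^t\circ\Phi_t=v-tY$.

Write $\mathbb K[p]=p\cdot\mathbb Kp$. The change of energy is
$$\frac12\iint\Big(\mathbb K(x-y)[v^t(x)-v^t(y)]-\mathbb K(x-y)[v(x)-v(y)]\Big)\,dx\,dy .$$
Only pairs with at least one point in a fixed disc containing $\operatorname{supp}Y$ contribute. On that set, change variables by $\Phi_t$ in the first term and differentiate at $t=0$. The bound (14) justifies this, and we obtain
$$2\int Y\cdot\mathcal Lv=\frac12\iint\Big((Y(x)-Y(y))\cdot\nabla\mathbb K(z)+(\operatorname{div}Y(x)+\operatorname{div}Y(y))\,\mathbb K(z)\Big)[v(x)-v(y)]\,dx\,dy,$$
where $z=x-y$.

Insert $Y(x)-Y(y)=\int_0^1\nabla Y(y+sz)z\,ds$. In each term, take the argument of $\nabla Y$ as a new variable. The right side then has the form $-2\int\nabla Y:T[v]$.

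The two offsets in $T[v]$ are $(1-s)z$ and $-sz$. Their weight is bounded by a multiple of $|\mathbb K(z)|+|z||\nabla\mathbb K(z)|$. The claims about $\Sigma$ follow from (14). ∎

**Proposition 4 (Selection of one network).** *Suppose that $\|\omega\|_R=O(R^{-p})$ for some $p>0$. Then there is $a\in\mathbb R^2$ such that $\|M_a\|_R=O(R^{-q})$ for every $q<p$.*

*Proof. Step 1: The local shift.* Let $\chi$ be a mollification of $|V|^{-1}1_V$, supported in $U(0,1)$. Convolution with $\chi$ replaces any $\Lambda$-periodic function by its mean. In particular $\chi*v_a=a$.

Put $\bar v=\chi*v$. For all $a$ and $a'$,
$$|\bar v-a|+|\nabla\bar v|\le CM_a,\qquad M_{a'}\le M_a+C|a-a'|,$$
where the second inequality follows from (4). Minimizing over $a$ at each point gives
$$|\nabla\bar v|\le C\omega,\qquad M_{a'}\le C\big(\omega+|\bar v-a'|\big)\quad\text{for all }a'.\tag{15}$$

*Step 2: The averaged stress.* The matrix $T_0=\chi*T[v_a]$ is constant and does not depend on $a$. Put $\tau=\chi*T[v]-T_0$. Lemma 3 gives
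$$\mathcal L\bar v=\operatorname{div}\tau.\tag{16}$$
To estimate $\tau(x)$, compare $v$ with $v_{a'}$ for $a'=\bar v(x)$. Both are bounded, so
$$|\tau(x)|\le C\int\big(M_{\bar v(x)}(x+y)+M_{\bar v(x)}(x+y')\big)\,d|\Sigma| .$$
By (15), the function $x\mapsto M_{\bar v(x)}(x+y)$ has $\|\cdot\|_R$ norm at most $C\min\{1,(1+|y|)\|\omega\|_R\}$. The tail bound for $\Sigma$ then gives
$$\|\tau\|_R\le CR^{-p}\log(2+R).\tag{17}$$

*Step 3: Inversion of (16).* Choose a real Schwartz function $\varphi$ whose Fourier transform has compact support and equals $1$ near $0$. Put $\varphi_j=4^{-j}\varphi(2^{-j}\cdot)$ for $j\ge0$. By (16),
$$d_j:=(\varphi_j-\varphi_{j+1})*\bar v=h_j*\tau,$$
where $h_j$ has the symbol $(\hat\varphi_j-\hat\varphi_{j+1})(\sigma^{-1}+\mathbb S^{-1})\,ik$.

The matrix $\mathbb S$ is smooth away from $0$ and homogeneous of degree one. After rescaling by $2^j$, these symbols are therefore bounded in $C_c^\infty$ of a fixed annulus. Thus $|h_j(x)|\le C4^{-j}(1+2^{-j}|x|)^{-3}$, and
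$$\|d_j\|_R\le C\|\tau\|_R,\qquad\|d_j\|_\infty\le C\|\tau\|_{2^j}.\tag{18}$$

By (17) and (18), $\varphi_j*\bar v$ converges uniformly. Its gradient is $O(2^{-j})$, so the limit is a constant $a$. Hence
$$\bar v-a=(\bar v-\varphi_0*\bar v)+\sum_{j\ge0}d_j .$$
The first term has norm at most $C\|\nabla\bar v\|_R\le C\|\omega\|_R$. In the sum, use the first bound of (18) when $2^j\le R$ and the second otherwise. This gives
$$\|\bar v-a\|_R\le CR^{-p}\log^2(2+R).$$
The claim follows from (15). ∎

*Proof of Theorem 1, Part II.* One direction is contained in Lemma 2. For the other, note that $M_0$ is bounded. Proposition 3 gives $\|\omega\|_R=O(R^{-p})$ for all $p<1/2$.

Applying Proposition 4 and then Proposition 3 extends this range to $p<1$. A second application extends it to $p<3/2$. Taking $p>1$, we find
$$\int_{U(0,R)}\omega^2\le R^2\|\omega\|_R^2\to0\qquad(R\to\infty).$$
So $\omega=0$ a.e. By (15), $\bar v$ is a constant $a$ and $M_a=0$. Thus $\xi=N(\cdot+a)$ a.e. ∎

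## 5 Energy of the twist boundary

**Proposition 5 (Minimum energy).** *Under the assumptions of Theorem 1, the minimum energy over periodic fields is*
$$\gamma_{gb}=\frac{\mu b\theta}{2\pi}\int_0^\infty\frac{\mathcal E_m(N)}{1+m^2/\sigma^2}\,dm .$$
*As $h\theta/b\to0$,*
$$\gamma_{gb}=\frac{\mu b\theta}{2\pi}\Big(\log\frac{2b}{h\theta}+C_0+O\Big(\frac{h\theta}b\Big)\Big),\qquad C_0=\int_0^\infty\Big(\mathcal E_m(N)-\frac{1_{\{m>1\}}}{m}\Big)dm .$$

*Proof.* The first formula follows from Theorem 1, (13) and (6). By Lemma 1(iii), the integrand defining $C_0$ is $O((1+m)^{-2})$. Inserting the factor $(1+m^2/\sigma^2)^{-1}$ therefore changes its integral by $O(1/\sigma)$. The remaining term is
$$\int_1^\infty\frac{dm}{m(1+m^2/\sigma^2)}=\tfrac12\log(1+\sigma^2).\qquad∎$$

In the ground state, each of the three in-plane families has density $2\theta/(3b)$, and the other three families are absent. For $\theta=2.5^\circ$, $3.75^\circ$ and $7.5^\circ$, this density is $0.029$, $0.044$ and $0.087$ in units of $b^{-1}$. These are the theoretical values against which the ADMM results are tested in Table 2 of [3].

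For three screw families of this density, the unregularized objective of [2,3] equals
$$\frac{\mu b\theta}{2\pi}\log\frac{3b}{2\theta r_g}.$$
For fixed $b$ and $h$, it agrees with the exact minimum up to $O(\theta^2)$ when the core parameter is $r_g=\frac34he^{-C_0}$.

## 6 Conclusions

We have determined the ground state of the (111) twist boundary in the Peierls–Nabarro model with isotropic elasticity, $0\le\nu<1/2$, and piecewise quadratic misfit energy. At every angle and core width, the regular hexagonal network is the only periodic minimizer, even when all fcc Burgers vectors are allowed. It is also the only entire minimizer with in-plane Burgers vectors and bounded deviation from Frank's formula. Its optimality among planar periodic fields holds simultaneously for all symbols of the form (5), with a stability constant independent of the period.

The proof relies on the mirror symmetries of the network and on the quadratic form of the wells. It does not cover smooth misfit potentials, stacking faults or boundaries of mixed character. We leave open whether Theorem 2 extends to Gaussian kernels.
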